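# The Limit Laws of Spatial Smoothing in Linear Spatio-Temporal Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Yao, Tong and Stenseth (2003) found the asymptotic mean and variance of a spatially smoothed least squares estimator, assuming mixing in time at each site separately. They left its distribution open. We determine all its possible limit laws, for linear models with non-zero system noise and an undersmoothing bandwidth that covers a growing number of sites. After rescaling, they are exactly the laws with the prescribed covariance that have a Stein kernel between zero and the identity. Each occurs in a spatially stationary model whose observations at any single site are i.i.d. normal. The limit may, for example, be uniform or have atoms. It is normal if pairs of sites mix at a uniform rate. For a scalar coefficient we find the exact worst-case coverage of the normal confidence interval over these laws. We also show that, whatever the critical value, an interval with sandwich standard errors can have limiting coverage no larger than the spatially continuous share of the covariate's second moment.

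KEY WORDS: α-mixing; Coverage probability; Fixed-domain asymptotics; Martingale; Nugget effect; Sandwich variance; Spatial smoothing; Stein kernel.

## 1 Introduction

When time series are recorded at many nearby sites, it is natural to estimate the dynamics at one site by pooling its neighbours. Zhang, Yao, Tong and Stenseth (2003), hereafter ZYTS, did so by local linear smoothing. For series of length $T$, their Theorem 1 writes the estimation error as a bias plus $T^{-1/2}$ times a random vector of which only the mean and covariance are specified. Lu, Tjøstheim and Yao (2008) and Lu *et al.* (2009) carried the resulting variance comparisons over to nonparametric and varying-coefficient models. An attraction of the ZYTS theorem is that it requires mixing only one site at a time. Their Remark 3 suggests that a normal limit would call for some stationarity in space.

In this paper we find which limit laws these assumptions permit, in the range of bandwidths where the spatially continuous noise gives the leading term. Mixing at each site controls how large the covariates are, but not how *synchronous* they are. It therefore caps the conditional variance of the pooled score without forcing that variance to settle. We show that the cap survives in the limit as a bound on a Stein kernel, and that there is no other restriction apart from the covariance. Spatial stationarity turns out to be neither necessary nor sufficient for normality. The examples are fixed models, not triangular arrays, although in general different sites are not jointly stationary in time.

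Non-normal limits are familiar in related problems. Lai and Wei (1982) used a stable design matrix to obtain normality in stochastic regression. Common shocks lead to mixed normal limits (Andrews, 2005; Hahn, Kuersteiner and Mazzocco, 2019), and two-way dependence leads to further non-Gaussian ones (Menzel, 2021; Hounyo and Lin, 2026). Martingales whose bounded conditional variances may be chosen afresh for each horizon are the subject of Peng (2019). The closest construction to ours is that of Madan and Yor (2002), who built one-dimensional self-similar martingales with given marginals. We know of no earlier characterization of the limit laws of the smoothed estimator, or of the coverage results below.

Section 2 sets out the model, the estimator and the class of laws. Section 3 gives the characterization, and Section 4 gives two examples. Section 5 treats confidence intervals. The proofs are in the appendix.

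## 2 Methodology

### 2.1 Model

Let $s_0$ be an interior point of $\mathcal S\subset R^2$, and let

$$Y_t(s)=X_t(s)'\theta(s)+\varepsilon_t(s),\qquad t\ge1,\ s\in\mathcal S, \tag{2.1}$$

where $X_t(s)$ is a $p\times1$ vector and $\theta$ is twice continuously differentiable. The model does not change with $T$. Let $\mathcal F_t$ be the completed σ-field generated by all covariates up to time $t$ and all noise before time $t$. We write $B_1\preceq B_2$ when $B_2-B_1$ is non-negative definite.

**M1** The fields $\varepsilon_t(\cdot)$ are identically distributed with mean zero, and $\varepsilon_t(\cdot)$ is independent of $\mathcal F_t$. For continuous functions $\Gamma_1$ and $\sigma_0^2$,
$$E\{\varepsilon_t(s)\varepsilon_t(\tilde s)\}=\Gamma_1(s,\tilde s)+\sigma_0^2(s)1(s=\tilde s),\qquad \sigma_1^2\equiv\Gamma_1(s_0,s_0)>0 .$$

**M2** For each $s$, the series $\{(Y_t(s),X_t(s))\}$ is strictly stationary, with α-mixing coefficients at most $\alpha(k)$. For some $\delta>2$, $\sum_k\alpha(k)^{1-2/\delta}<\infty$ and $\sup_sE\|X_t(s)\|^{2\delta}<\infty$.

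**M3** For continuous functions $A_1$ and $A_2$, and for all $t$,
$$E\{X_t(s)X_t(\tilde s)'\}=A_1(s,\tilde s)+A_2(s)1(s=\tilde s).$$
The matrices $A_0=A_1(s_0,s_0)$ and $A_2(s_0)$ are non-negative definite, and $A=A_0+A_2(s_0)$ is non-singular.

These are conditions C1–C3 and C6 of ZYTS in the form that we use, together with $\sigma_1>0$. The terms $\sigma_0^2$ and $A_2$ are the nugget effects. We call

$$D=A^{-1/2}A_0A^{-1/2},\qquad 0\preceq D\preceq I,$$

the *synchrony matrix*. For $p=1$ we denote it by $a=A_0/A$.

We call a model *sitewise normal* if it satisfies M1–M3 and has two further properties. First, at each site the pairs $(X_t(s),\varepsilon_t(s))$, $t\ge1$, are i.i.d. normal. Second, $\theta$ is constant and the joint law of all the series is invariant under permutations of the sites. Such a model is stationary and isotropic in space.

### 2.2 Estimation

We observe (2.1) for $t\le T$ at distinct non-random sites $s_1,\dots,s_N$, which may vary with $T$. Let $K\ge0$ be a kernel with bounded support and $h$ a bandwidth. Put

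$$w_i=\frac{K\{(s_i-s_0)/h\}}{\sum_jK\{(s_j-s_0)/h\}},\qquad v_i=\big(1,(s_i-s_0)'/h\big)'.$$

The smoothed estimator $\widehat\theta(s_0)$ of ZYTS consists of the first $p$ entries of the vector $b$ that minimizes

$$\sum_iw_i\sum_{t=1}^T\big[Y_t(s_i)-\{v_i\otimes X_t(s_i)\}'b\big]^2 .$$

**M4** As $T\to\infty$, we have $Th^4\to0$, $\max_iw_i\to0$ and $\sum_iw_iv_iv_i'\to\mathrm{diag}(1,\Omega)$, where $\Omega$ is positive definite.

ZYTS use their conditions C4 and C5 to obtain the convergence of kernel sums, which M4 assumes directly. On a regular grid with a continuous symmetric kernel, M4 holds if $Nh^2\to\infty$ and $Th^4\to0$. This includes their recommended choice $h\asymp(NT)^{-1/6}$ with $T=o(N^2)$. We assume M4 throughout and study

$$\zeta_T=\sigma_1^{-1}T^{1/2}A^{1/2}\{\widehat\theta(s_0)-\theta(s_0)\}.$$

On this scale, the ZYTS theorem says that the leading term has mean zero and covariance $D$.

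### 2.3 Stein kernels

Let $\mu$ be a law on $R^p$ with finite second moments. A measurable symmetric matrix function $\tau$ is a *Stein kernel* of $\mu$ if

$$\int x'\nabla f(x)\,\mu(dx)=\int\mathrm{tr}\{\tau(x)\nabla^2f(x)\}\,\mu(dx)\qquad\text{for all }f\in C_c^\infty(R^p); \tag{2.2}$$

see Stein (1986) and Ledoux, Nourdin and Peccati (2015). The law $N(0,R)$ has the constant kernel $R$. Define

$$\mathcal L(D)=\Big\{\mu:\ \mu\text{ has a Stein kernel with }0\preceq\tau\preceq I\text{ and }\int\tau\,d\mu=D\Big\}.$$

For these laws, (2.2) extends by truncation to linear and quadratic $f$, so they have mean zero and covariance $D$. Since (2.2) is linear in the pair of measures $(\mu,\tau\mu)$, a mixture of laws with kernels between $0$ and $I$ has such a kernel too.

For $p=1$ there is an explicit test. Let $\mu$ have mean zero and variance $a$, and put $\omega(x)=\int_{(x,\infty)}y\,\mu(dy)$. Fubini's theorem gives

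$$\int xg(x)\,\mu(dx)=\int \dot g(x)\omega(x)\,dx\qquad\text{for Lipschitz }g, \tag{2.3}$$

where $\dot g$ is the derivative. Hence (2.2) says that the finite signed measure $\tau\mu-\omega\,dx$ has zero second derivative, which means that it vanishes. Thus

$$\mu\in\mathcal L(a)\quad\Longleftrightarrow\quad\omega(x)\,dx\le\mu(dx), \tag{2.4}$$

and in that case $\tau\mu=\omega\,dx$.

## 3 Asymptotic properties

To cover models in which $\zeta_T$ has no limit law, we use the logarithmic average

$$\mathrm{av}_n(c_T)=\sum_{T=2}^n\frac{c_T}{T}\Big/\sum_{T=2}^n\frac1T .$$

It preserves ordinary limits.

**Theorem 1.** *Fix $\sigma_1>0$, a positive definite $A$, and $0\preceq A_0\preceq A$. Let M4 hold.*

*(i) In every model satisfying M1–M3, the logarithmic averages of the laws of $\zeta_T$ are tight, and all their limit points lie in $\mathcal L(D)$. In particular, if $\zeta_T$ converges in distribution to $\mu$, then $\mu\in\mathcal L(D)$.*

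*(ii) For every $\mu\in\mathcal L(D)$ and every constant $\sigma_0\ge0$, there is a sitewise normal model with these values of $A,A_0,\sigma_1,\sigma_0$ in which $\zeta_T$ converges in distribution to $\mu$.*

**Corollary 1.** *Let M4 hold.*

*(i) The convergence of $\zeta_T$ to $N(0,D)$ holds in all models satisfying M1–M3 with given $A$ and $A_0$ if and only if $D^2=D$.*

*(ii) For any $D$, this convergence holds under M1–M3 if the bound $\alpha(k)$ in M2 also applies to $\{(X_t(s),X_t(\tilde s))\}$ for every pair of sites.*

**Remark 1.** Corollary 1 assumes no stationarity in space, while Theorem 1(ii) shows that even exchangeability removes no limit law. For $p=1$, normality is automatic only when $a=1$, so that the covariate has no nugget effect, or when $a=0$, so that the limit is degenerate.

**Remark 2.** The gain from smoothing extends beyond squared error. Every $\mu\in\mathcal L(D)$ satisfies $\int F\,d\mu\le\int F\,dN(0,I)$ for all convex $F\ge0$. This follows from the comparison argument of Hajek (1985), as shown in the appendix. On the same scale, least squares at $s_0$ alone has the limit $N(0,\{1+\sigma_0^2(s_0)/\sigma_1^2\}I)$.

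**Remark 3.** Lemma 2 and the construction for Theorem 1(ii) also give a statement with no spatial content. Consider martingales $S_T$ whose increments are uniformly square integrable, have covariance $D$, and have conditional covariances at most $I$. The possible limit laws of $T^{-1/2}S_T$, along the full sequence, are exactly the members of $\mathcal L(D)$.

## 4 Examples

Take $A=I$ and $\sigma_1=1$. All the models in Theorem 1(ii) have the form

$$X_t(s)=R_t^{1/2}Z_t+(I-R_t)^{1/2}Z_t(s),\qquad\varepsilon_t(s)=\eta_t+\sigma_0\eta_t(s). \tag{4.1}$$

Here the $Z$'s and $\eta$'s are independent standard normal, and the noise is of the type used by Hjellvik and Tjøstheim (1999). The matrix $0\preceq R_t\preceq I$ is determined before time $t$ and has mean $D$. It governs the synchrony of the sites, and has no effect on the law of any single series.

If $R_t$ is one random matrix for all $t$, the limit is a mixture of normal laws. Letting $R_t$ respond to past shocks gives much more. We illustrate this for $p=1$.

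**Example 1.** The centred uniform law with variance $a$ has Stein kernel $(3a-x^2)/2$ on its support. Hence the smoothed estimator can be asymptotically uniform if and only if $0<a\le2/3$.

**Example 2.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $z>0$, let

$$\pi_z(dx)=c_z\Big\{\varphi(x)1(|x|<z)\,dx+\frac{\varphi(z)}z(\delta_{-z}+\delta_z)(dx)\Big\}, \tag{4.2}$$

where $c_z$ is the normalizing constant. Here $\omega(x)=c_z\varphi(x)1(|x|<z)$ almost everywhere, so (2.4) holds with $\tau(x)=1(|x|<z)$. Thus $\pi_z\in\mathcal L(a_z)$, where $a_z=\pi_z\{(-z,z)\}$. This limit has bounded support and two atoms, although the series at every site is i.i.d. normal.

## 5 Coverage of confidence intervals

In this section $p=1$ and $0<a<1$.

### 5.1 The normal interval

The ZYTS variance is $\gamma^2/T$ to first order, where $\gamma^2=\sigma_1^2A_0/A^2$. Suppose that $\gamma$ is known. The interval $\widehat\theta(s_0)\pm1.96\gamma T^{-1/2}$ misses $\theta(s_0)$ when $|\zeta_T|>1.96\sqrt a$. For $z>0$ put

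$$\beta=2\{1-\Phi(z)\},\qquad\kappa=\frac{z\beta(1-\beta)}{2\varphi(z)},\qquad\Psi(a,z)=\min\Big\{\frac{a\beta}\kappa,\ a\beta+(1-a)(1-\kappa)\Big\}.$$

**Theorem 2.** *The maximum of $\mu(|x|\ge z)$ over $\mu\in\mathcal L(a)$ is $\Psi(a,z)$. Under M1–M4 with $p=1$,*

$$\limsup_n\ \mathrm{av}_n\,P(|\zeta_T|>z)\le\Psi(a,z).$$

*For each $\epsilon>0$ there is a sitewise normal model with synchrony $a$ in which $P(|\zeta_T|>z)$ converges to a limit above $\Psi(a,z)-\epsilon$.*

Table 1 evaluates this formula at $z=1.96\sqrt a$.

Table 1: Worst-case limiting coverage of the nominal 95% interval

| $a$ | $\to0$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 | $\to1$ |
|---|---|---|---|---|---|---|---|
| Coverage (%) | 74.0 | 77.1 | 81.3 | 86.8 | 90.8 | 92.7 | 95.0 |

### 5.2 The sandwich interval

The usual protection against spatial dependence is to cluster the scores by time (Driscoll and Kraay, 1998). With $\widehat\varepsilon_t(s_i)$ denoting the local linear residuals, put

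$$H_T=\frac1T\sum_{t,i}w_iv_iv_i'X_t(s_i)^2,\qquad\widehat\psi_t=\sum_iw_iv_iX_t(s_i)\widehat\varepsilon_t(s_i).$$

Let $\widehat\gamma^2$ be the $(1,1)$ entry of $H_T^{-1}(T^{-1}\sum_t\widehat\psi_t\widehat\psi_t')H_T^{-1}$. The studentized error is

$$\widehat\zeta_T=T^{1/2}\{\widehat\theta(s_0)-\theta(s_0)\}/\widehat\gamma .$$

**Theorem 3.** *Let $p=1$ and $0<a<1$, and let M4 hold.*

*(i) For every continuous probability density $\lambda$ with compact support, there is a sitewise normal model with synchrony $a$ in which $\widehat\zeta_T$ converges in distribution to a law with density at least $(1-a)\lambda$.*

*(ii) In every model satisfying M1–M3 with synchrony $a$, and for every $z>0$,*
$$\limsup_TP(|\widehat\zeta_T|>z)\le1-a+2/z .$$

**Remark 4.** Choosing $\lambda$ supported outside $[-z,z]$ gives limiting coverage at most $a$, whatever the critical value $z$. Part (ii) shows that this is sharp as $z\to\infty$. Hence no finite critical value guarantees 95% asymptotic coverage when $a<0.95$, whereas one does when $a>0.95$. At $a=1/2$, studentizing lowers the worst-case coverage from 86.8% to at most 50%.

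## Appendix – Proofs

Replace $X$, $Y$ and $\theta$ by $A^{-1/2}X$, $Y/\sigma_1$ and $A^{1/2}\theta/\sigma_1$. We may then assume that $A=I$, $A_0=D$ and $\sigma_1=1$. Generic constants are denoted by $C$.

### A.1 Reduction to one martingale

**Lemma 1.** *Under M1–M4 there are random vectors $U_t$ and random variables $\eta_t$ with the following properties.*

*(a) $U_t$ is $\mathcal F_t$-measurable, and $\Sigma_t=U_tU_t'$ satisfies $E\Sigma_t=D$ and $\sup_tE\|\Sigma_t\|^2<\infty$. The $\eta_t$ are identically distributed with mean 0 and variance 1. Each $\eta_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$.*

*(b) For every set $J$ of $m$ consecutive times,*

$$\frac1m\sum_{t\in J}\Sigma_t\preceq(1+\Delta_J)I,\qquad\Delta_J\ge0,\quad E\Delta_J\le Cm^{-1/2}. \tag{A.1}$$

*(c) Put $V_T=T^{-1/2}\sum_{t\le T}U_t\eta_t$ and $\bar\Sigma_T=T^{-1}\sum_{t\le T}\Sigma_t$. Then $\zeta_T=V_T+o_P(1)$. If $p=1$, then also $\widehat\gamma^2=\bar\Sigma_T+o_P(1)$.*

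*Proof.* Let $\bar X_{t,n}=\sum_iw_iX_t(s_i)$, using the sites and weights for sample size $n$. In $E\bar X_{t,n}\bar X_{t,\tilde n}'$, the pairs of coinciding sites have total weight at most $\max_iw_i$. By M3 this matrix is free of $t$ and tends to $D$ as $n,\tilde n\to\infty$. So $\bar X_{t,n}$ is Cauchy in $L^2$. Call its limit $U_t$, and define $\eta_t$ in the same way from $\varepsilon_t(\cdot)$. Part (a) follows, with the moment bound coming from M2 and Fatou's lemma. Moreover,

$$E\{X_t(s)U_t'\}=A_1(s,s_0),\qquad E\{\varepsilon_t(s)\eta_t\}=\Gamma_1(s,s_0). \tag{A.2}$$

Let $\widehat A_J(s)=m^{-1}\sum_{t\in J}X_t(s)X_t(s)'$. By M2 and Davydov's covariance inequality,

$$\sup_sE\|\widehat A_J(s)-E\widehat A_J(s)\|\le Cm^{-1/2}. \tag{A.3}$$

Also $E\widehat A_J(s)\to I$ as $s\to s_0$. Jensen's inequality gives

$$\frac1m\sum_{t\in J}\bar X_{t,n}\bar X_{t,n}'\preceq\sum_iw_i\widehat A_J(s_i).$$

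Hence the largest eigenvalue $\lambda_{\max}$ of the left side satisfies $E(\lambda_{\max}-1)_+\le Cm^{-1/2}+o(1)$ as $n\to\infty$. Passing to the limit proves (b).

For (c), put $\psi_t=\sum_iw_i\{v_i\otimes X_t(s_i)\}\varepsilon_t(s_i)$ and $e=(1,0,0)'$. Consider the vectors $U_t\eta_t$ and $X_t(s_i)\varepsilon_t(s_i)$, for sites with $w_i>0$. They have bounded second moments. By M1, M3 and (A.2), the expected inner product of any two distinct ones tends uniformly to $\mathrm{tr}D=E\|U_t\eta_t\|^2$. The $v_i$ are bounded, $\sum_iw_iv_i\to e$ and $\sum_iw_i^2\to0$. Expanding the square therefore gives

$$\sup_tE\|\psi_t-e\otimes U_t\eta_t\|^2\to0. \tag{A.4}$$

The vectors inside the norm are martingale differences, so $T^{-1/2}\sum_t\psi_t=e\otimes V_T+o_P(1)$.

Let $b_0$ stack $\theta(s_0)$ and $h$ times its two partial derivatives. Taylor's theorem and the normal equations give

$$\widehat b-b_0=H_T^{-1}\Big\{T^{-1}\sum_t\psi_t+O_P(h^2)\Big\},\qquad H_T=\sum_iw_iv_iv_i'\otimes\widehat A_{\{1,\dots,T\}}(s_i).$$

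By (A.3), $H_T\to\mathrm{diag}(1,\Omega)\otimes I$ in probability. As $Th^4\to0$, we obtain $\zeta_T=V_T+o_P(1)$.

Finally, let $p=1$. We have
$$\|\widehat\psi_t-\psi_t\|\le C(\|\widehat b-b_0\|+h^2)\sum_iw_iX_t(s_i)^2,$$
so $T^{-1}\sum_t\|\widehat\psi_t-\psi_t\|^2=o_P(1)$. With (A.4), this gives $\widehat\gamma^2=T^{-1}\sum_tU_t^2\eta_t^2+o_P(1)$. The variables $U_t^2(\eta_t^2-1)$ are uniformly integrable martingale differences, so their average tends to zero in $L^1$. ∎

### A.2 Proof of Theorem 1(i)

By Lemma 1, it suffices to apply the next lemma to $d_t=U_t\eta_t$. Identifying weighted averages through a generator is the method of Lamberton and Pagès (2002). Here the diffusion coefficient is not given and must itself be extracted as a limit.

**Lemma 2.** *Let $d_t$ be $\mathcal F_{t+1}$-measurable, with $E(d_t|\mathcal F_t)=0$ and $\{\|d_t\|^2\}$ uniformly integrable. Suppose that $\Sigma_t=E(d_td_t'|\mathcal F_t)$ satisfies $E\Sigma_t=D$, $\sup_tE\|\Sigma_t\|^2<\infty$ and (A.1). Then the logarithmic averages of the laws of $V_T=T^{-1/2}\sum_{t\le T}d_t$ are tight, and their limit points lie in $\mathcal L(D)$.*

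*Proof.* Shifting the index of a bounded sequence by a fixed amount changes $\mathrm{av}_n$ by $o(1)$. Define a probability measure $\mu_n$ and a non-negative definite matrix-valued measure $\Lambda_n$ by

$$\mu_n(g)=\mathrm{av}_nEg(V_{t-1}),\qquad\Lambda_n(g)=\mathrm{av}_nE\{g(V_{t-1})\Sigma_t\}.$$

Since $E\|V_t\|^2=\mathrm{tr}D$, both sequences are tight, the second by the Cauchy–Schwarz inequality. Let $\mu$ be a limit point of $\mu_n$. It has finite second moments. Along a further subsequence, $\Lambda_n\to\Lambda$ weakly, with $\Lambda(R^p)=D$.

Take $f\in C_c^\infty$ and write $V_t=c_tV_{t-1}+t^{-1/2}d_t$, where $c_t=(1-1/t)^{1/2}$. Uniformly in $x$,

$$f(c_tx)-f(x)=-\frac{x'\nabla f(x)}{2t}+O(t^{-2}),\qquad\nabla^2f(c_tx)-\nabla^2f(x)=O(t^{-1}).$$

Expand $f(V_t)$ to second order about $c_tV_{t-1}$. The expected remainder is at most
$$Ct^{-1}E\{\|d_t\|^2\min(1,t^{-1/2}\|d_t\|)\}=o(1/t).$$
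Hence

$$Ef(V_t)-Ef(V_{t-1})=\frac1{2t}E\big[\mathrm{tr}\{\Sigma_t\nabla^2f(V_{t-1})\}-V_{t-1}'\nabla f(V_{t-1})\big]+o(1/t).$$

The partial sums of the left side are bounded. Summing over $t$ and dividing by $\sum_{t=2}^n1/t$, we obtain in the limit

$$\int x'\nabla f\,d\mu=\int\mathrm{tr}(\nabla^2f\,d\Lambda). \tag{A.5}$$

Now let $g\ge0$ be bounded and Lipschitz. For fixed $j$ we have $E\|V_{t+j-1}-V_{t-1}\|^2\to0$. The Cauchy–Schwarz inequality and a shift of index then give

$$\Lambda_n(g)=\mathrm{av}_nE\{g(V_{t-1})\Sigma_{t+j}\}+o(1).$$

Average over $j=0,\dots,m-1$ and use (A.1). This yields
$$\Lambda(g)\preceq\{\mu(g)+C\|g\|_\infty m^{-1/2}\}I.$$
Letting $m\to\infty$ shows that $0\preceq\Lambda\preceq\mu I$. By the Radon–Nikodym theorem, $\Lambda=\tau\mu$ with $0\preceq\tau\preceq I$. Then (A.5) is (2.2), and $\int\tau\,d\mu=D$. ∎

### A.3 Proof of Theorem 1(ii)

We first embed a continuous martingale in a model of the form (4.1).

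**Lemma 3.** *Let $W$ be a $p$-dimensional Brownian motion in a filtration $(\mathcal G_u)_{u\ge1}$. Let $L_u$ be a progressively measurable symmetric matrix with $0\preceq L_u\preceq I$ and $EL_u^2=D$ for every $u\ge1$. Suppose that*

$$\lim_{\epsilon\to0}\ \sup_{1\le u\le\tilde u\le(1+\epsilon)u}E\|L_{\tilde u}-L_u\|^2=0. \tag{A.6}$$

*Then for every $\sigma_0\ge0$ there is a sitewise normal model with synchrony matrix $D$ in which*

$$V_T=T^{-1/2}\int_1^TL_u\,dW_u+o_P(1),\qquad\bar\Sigma_T=T^{-1}\int_1^TL_u^2\,du+o_P(1).$$

*Proof.* Enlarge the space to carry independent standard normal variables $\eta_t,\eta_t(s)\in R$ and $Z_t^*,Z_t(s)\in R^p$, all independent of $\mathcal G_\infty$. Set $R_1=D$ and $Z_1=Z_1^*$.

For $k\ge1$, consider the block $J_k=\{k^2+1,\dots,(k+1)^2\}$, of length $n_k=2k+1$. Put

$$G_k=n_k^{-1/2}\{W_{(k+1)^2}-W_{k^2}\},\qquad\chi_k=\Big(\sum_{t\in J_k}\eta_t^2\Big)^{1/2}.$$

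For $t\in J_k$ define

$$R_t=L_{k^2}^2,\qquad Z_t=Z_t^*+\frac{\eta_t}{\chi_k}\Big(G_k-\sum_{j\in J_k}\frac{\eta_j}{\chi_k}Z_j^*\Big).$$

Given the $\eta$'s, this replaces one orthogonal component of the normal array $(Z_t^*)_{t\in J_k}$ by the independent standard normal vector $G_k$. Therefore $(Z_t,\eta_t)_{t\in J_k}$ has independent standard normal entries. It is independent of $\mathcal G_{k^2}$ and of the earlier blocks, and

$$\sum_{t\in J_k}Z_t\eta_t=\chi_kG_k. \tag{A.7}$$

Define the model by (4.1), with $\theta$ constant. Condition on $R_1,\dots,R_t$ and on all the variables $Z_j,\eta_j,Z_j(\cdot),\eta_j(\cdot)$ with $j<t$. The corresponding variables at time $t$ are still independent standard normal. Thus $\varepsilon_t(\cdot)$ is independent of $\mathcal F_t$. Also $(X_t(s),\varepsilon_t(s))$ has the conditional law $N(0,I)\otimes N(0,1+\sigma_0^2)$, so the series at each site is i.i.d. For $s\ne\tilde s$, we have $EX_t(s)X_t(\tilde s)'=ER_t=D$. Hence M1–M3 hold, and exchangeability is clear. The limits in Lemma 1 are $U_t=R_t^{1/2}Z_t$ and the present $\eta_t$.

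By (A.7),

$$\sum_{t\in J_k}U_t\eta_t-\int_{k^2}^{(k+1)^2}L_u\,dW_u=(\chi_k-n_k^{1/2})L_{k^2}G_k+\int_{k^2}^{(k+1)^2}(L_{k^2}-L_u)\,dW_u .$$

These are martingale differences in $k$. Their second moments are $o(n_k)$, by (A.6) and the bound
$$E(\chi_k-n_k^{1/2})^2\le E(\chi_k^2-n_k)^2/n_k=2.$$
Their sum over the complete blocks up to $T$ therefore has second moment $o(T)$. Time 1 and the incomplete last block contribute $O(T^{1/2})$. This proves the first assertion.

For the second, the matrices $U_tU_t'-R_t$ are martingale differences with bounded variance. Moreover, $E\|\sum_{t\le T}R_t-\int_1^TL_u^2du\|=o(T)$ by (A.6). ∎

We shall use the following result (Figalli, 2008, Theorem 2.6; Trevisan, 2016, Theorem 2.5).

**Superposition principle.** *Let $b(u,x)$ and $c(u,x)$ be bounded Borel functions, the first vector-valued and the second symmetric non-negative definite. Let $(\nu_u)_{u\ge1}$ be a weakly continuous family of laws on $R^d$ such that, for all $f\in C_c^\infty$,*

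$$\frac d{du}\int f\,d\nu_u=\int\Big\{b'\nabla f+\frac12\mathrm{tr}(c\nabla^2f)\Big\}\,d\nu_u .$$

*Then the stochastic differential equation with drift $b$ and diffusion coefficient $c^{1/2}$ has a weak solution whose law at each time $u$ is $\nu_u$.*

The cited theorems give solutions of the martingale problem on bounded intervals. Solutions on consecutive intervals are joined by conditioning on their common endpoint. For the passage to a weak solution, see Karatzas and Shreve (1991, Proposition 5.4.6).

Now let $\xi$ have law $\mu\in\mathcal L(D)$, with kernel $\tau$. Applying (2.2) to $x\mapsto f(\sqrt u\,x)$ gives

$$\frac d{du}Ef(\sqrt u\,\xi)=\frac12E\,\mathrm{tr}\{\tau(\xi)\nabla^2f(\sqrt u\,\xi)\}.$$

The superposition principle provides a process

$$M_u=M_1+\int_1^uL_r\,dW_r,\qquad L_u=\tau(\Xi_u)^{1/2},\qquad\Xi_u=M_u/\sqrt u,$$

in which $\Xi_u$ has law $\mu$ for every $u$. In particular, $EL_u^2=D$.

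For $u\le\tilde u\le2u$ we have $E\|\Xi_{\tilde u}-\Xi_u\|^2\le C(\tilde u/u-1)$. So for any Lipschitz matrix function $g$,

$$\|L_{\tilde u}-L_u\|_{L^2}\le2\|\tau^{1/2}-g\|_{L^2(\mu)}+C\,\mathrm{Lip}(g)\,(\tilde u/u-1)^{1/2}. \tag{A.8}$$

Lipschitz functions are dense in $L^2(\mu)$, so (A.6) holds. Lemmas 1 and 3 give a sitewise normal model with $\zeta_T=\Xi_T+o_P(1)$. This proves Theorem 1(ii). ∎

To verify Remark 2, take an independent Brownian motion $W^*$. By Lévy's characterization,
$$M_u-M_1+\int_1^u(I-L_r^2)^{1/2}dW_r^*$$
has law $N(0,(u-1)I)$. Its conditional mean given $\mathcal G_\infty$ is $M_u-M_1$. Divide by $(u-1)^{1/2}$, apply Jensen's inequality, and let $u\to\infty$ using Fatou's lemma.

### A.4 Proof of Corollary 1

The variables $\|U_t\eta_t\|^2$ are uniformly integrable, so the Lindeberg condition holds. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), $\zeta_T$ converges to $N(0,D)$ whenever $\bar\Sigma_T\to D$ in probability.

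Suppose that $D^2=D$. If $Dc=0$, then $\bar\Sigma_Tc=0$ almost surely. If $Dc=c$, apply (A.1) with $J=\{1,\dots,T\}$. The matrix $P_T=(1+\Delta_J)I-\bar\Sigma_T$ is non-negative definite, and $Ec'P_Tc\to0$. Hence $\|P_Tc\|^2\le(1+\Delta_J)c'P_Tc\to0$ in probability. Thus $\bar\Sigma_T\to D$.

If $D^2\ne D$, there is a unit eigenvector $c$ with eigenvalue in $(0,1)$. For small $\epsilon>0$, the equal mixture of the laws $N(0,D\pm\epsilon cc')$ is a non-normal member of $\mathcal L(D)$. Theorem 1(ii) now completes part (i).

Under the condition in (ii), the bound (A.3) holds for $T^{-1}\sum_tX_t(s)X_t(\tilde s)'$, uniformly in the pair of sites. Average over both sites with the weights for sample size $n$, and let $n\to\infty$. This gives $E\|\bar\Sigma_T-D\|\le CT^{-1/2}$. ∎

### A.5 Proof of Theorem 2

Let $\mu\in\mathcal L(a)$ and $B=\{|x|\ge z\}$. Split $\mu$ into $\mu_1=\tau\mu=\omega\,dx$ and $\mu_0=(1-\tau)\mu$. These have masses $a$ and $1-a$.

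We use the solution of Stein's equation for the set $B$. Let $g$ be the odd function with

$$g(x)=\frac{\beta\{\Phi(x)-1/2\}}{\varphi(x)}\quad(0\le x\le z),\qquad g(x)=\frac{(1-\beta)\{1-\Phi(x)\}}{\varphi(x)}\quad(x\ge z).$$

It is continuous, and $\dot g(x)-xg(x)=\beta-1_B(x)$ for $x\ne\pm z$. The function

$$\frac{x\{1-\Phi(x)\}}{\varphi(x)}=\int_0^\infty e^{-y-y^2/(2x^2)}\,dy$$

increases to 1 on $x>0$. Hence $g$ is Lipschitz, $\kappa=zg(z)<1$, and $xg(x)\ge\kappa1_B(x)$, with equality at $0$ and $\pm z$. By (2.3),

$$a\beta-\mu_1(B)=\int(\dot g-xg)\,d\mu_1=\int xg\,d\mu_0\ge\kappa\mu_0(B). \tag{A.9}$$

Since $\kappa<1$, this implies $\mu(B)\le a\beta/\kappa$. Since $\mu_0(B)\le1-a$, it also implies $\mu(B)\le a\beta+(1-a)(1-\kappa)$.

Equality holds in (A.9) whenever $\mu_0$ is carried by $\{0,\pm z\}$. If $a\le a_z$, mix the law $\pi_z$ of (4.2) with $\delta_0$ so as to have variance $a$. Then $\mu_1(B)=0$, and the first bound is attained. If $a\ge a_z$, mix $\pi_z$ with $N(0,1)$ instead. Then $\mu_0(B)=1-a$, and the second bound is attained. So the maximum is $\Psi(a,z)$.

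The bound on logarithmic averages follows from Theorem 1(i), because $B$ is closed. For the last assertion, apply Theorem 1(ii) to the extremal law for some $\tilde z>z$. That law has no atoms at $\pm z$, so $P(|\zeta_T|>z)$ converges to a limit of at least $\Psi(a,\tilde z)$. As $\Psi$ is continuous, it suffices to take $\tilde z$ close to $z$. ∎

### A.6 Proof of Theorem 3

The idea for (i) is a stationary version of optional stopping (Robbins, 1952). The sites lose their synchrony whenever the studentized error lies in the support of $\lambda$, which nearly freezes it there.

Put $\rho=(1-a)\lambda/\varphi$, a bounded continuous function. Let $(O_r)_{r\in R}$ be the stationary Ornstein–Uhlenbeck process $dO_r=-\frac12O_r\,dr+dB_r$, where $B$ is a Brownian motion. Then $O_r$ is standard normal and $E\rho(O_r)=1-a$. Define

$$\frac1{q_r}=\int_{-\infty}^r\exp\Big[\int_y^r\{\rho(O_v)-1\}\,dv\Big]dy,\qquad\ell_r=q_r+\rho(O_r),\qquad\xi_r=q_r^{1/2}O_r .$$

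The outer integral is finite by the ergodic theorem, and it is at least 1. So $(O_r,q_r)$ is stationary with $0<q_r\le1$. Differentiation gives

$$dq_r=q_r(1-\ell_r)\,dr,\qquad d\xi_r=q_r^{1/2}dB_r-\tfrac12\ell_r\xi_r\,dr. \tag{A.10}$$

The variables $\log q_1$ and $\log q_0$ have the same law, and their difference $\int_0^1(1-\ell_r)\,dr$ is bounded. By truncation, this difference has mean zero. Hence $E\ell_0=1$ and $Eq_0=a$.

Let $\Pi$ be the law of $(\xi_0,q_0)$ under the probability measure $\ell_0\,dP$. Put

$$\tau(x,q)=\frac q{q+\rho(x/\sqrt q)}\quad(q>0),\qquad\tau(x,q)=0\quad(q\le0).$$

Then $0\le\tau\le1$ and $\ell_0\tau(\xi_0,q_0)=q_0$, so $\int\tau\,d\Pi=a$. For $f\in C_c^\infty(R^2)$, Itô's formula, (A.10) and stationarity give

$$\int\big(\tfrac12xf_x+qf_q\big)\,d\Pi=\int\tau\big(\tfrac12f_{xx}+f_q\big)\,d\Pi .$$

Applying this to $(x,q)\mapsto f(\sqrt u\,x,uq)$ yields

$$\frac d{du}\int f(\sqrt u\,x,uq)\,d\Pi=\int\tau(x,q)\big(\tfrac12f_{xx}+f_q\big)(\sqrt u\,x,uq)\,d\Pi .$$

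The superposition principle provides processes with

$$dM_u=L_u\,dW_u,\qquad dQ_u=L_u^2\,du,\qquad L_u=\tau(\Xi_u)^{1/2},$$

where $\Xi_u=(M_u/\sqrt u,\,Q_u/u)$ has law $\Pi$ for every $u\ge1$. Thus $EL_u^2=a$. As $\Pi$ has finite second moments, (A.6) follows as in (A.8).

Lemmas 1 and 3 now give a sitewise normal model with $(\zeta_T,\widehat\gamma^2)=\Xi_T+o_P(1)$. Since $q_0>0$, the ratio $\widehat\zeta_T$ converges to the law of $O_0$ under $\ell_0\,dP$. Its density is

$$\{\rho(y)+E(q_0\mid O_0=y)\}\varphi(y)\ge(1-a)\lambda(y).$$

This proves (i).

For (ii), let $\epsilon>0$ and note that

$$\bar\Sigma_T\le\epsilon+1(\bar\Sigma_T>\epsilon)+(\bar\Sigma_T-1)_+ .$$

Taking expectations and using (A.1), we get $P(\bar\Sigma_T\le\epsilon)\le1-a+\epsilon+o(1)$. Since $EV_T^2=a$, Lemma 1(c) and Chebyshev's inequality give

$$\limsup_TP(|\zeta_T|>z\widehat\gamma)\le1-a+\epsilon+\frac a{z^2\epsilon}.$$

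The choice $\epsilon=1/z$ completes the proof. ∎
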